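\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm,mathtools}

\newcommand{\op}[1]{\prescript{o}{}{#1}}
\newcommand{\pp}[1]{\prescript{p}{}{#1}}
\newcommand{\one}{\mathbbm 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\rationals}{\mathbb Q}
\newcommand{\uball}{\mathbb B}
\newcommand{\LL}{\mathbb L}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathcal R}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of the conjugate formula for convex integral functionals of BV processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
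\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Pennanen and Perkki\"o on conjugates and subdifferentials of convex integral functionals of adapted processes of bounded variation (BV). The underlying interchange of integration and optimization is obtained from an explicit countable family of adapted processes and the monotone class theorem. The argument needs no pathwise interchange rule and no measurable selection in a space of paths, and it works under a weaker integrability assumption.
\end{abstract}

\section{Introduction}

The subject of this article is the convex functional
\[
Ef(x)=E\left[\int_{[0,T]}h_t(x_t)d\mu_t+k_0(x_0)+k_T(x_{T+})\right],
\]
where $x$ ranges over the space $\N^\infty$ of adapted left-continuous processes whose variation is essentially bounded, $\mu$ is an atomless optional random measure, and $h$, $k_0$, $k_T$ are convex normal integrands. With singular stochastic control and transaction costs in view, Pennanen and Perkki\"o \cite[Theorem~8]{pp18} computed the conjugate and the subdifferential of $Ef$ for the pairing of $\N^\infty$ with regular processes. The conjugate is finite only at quasimartingales, where it is an integral functional of the drift and the end values. We give a short proof of this theorem under somewhat weaker assumptions.

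The difficult step is to move a supremum over $\N^\infty$ inside the integral. The classical rule of \cite{roc68} does not apply, because $\N^\infty$ is not decomposable. The proof in \cite{pp18} first solves the problem path by path, using \cite[Theorem~4]{per14}, which builds on \cite{bv88}. It then selects nearly optimal paths measurably, which requires an interchange rule on Suslin spaces and a measurability result proved through the Skorokhod topology. The selected process is not adapted, so it is projected, using Jensen inequalities for integrands and for random sets. The projection need not have bounded variation, so it is discretized along stopping times. Perkki\"o and Trevi\~no-Aguilar \cite{pt18} likewise use pathwise optimization, selection and projection to treat c\`adl\`ag and c\`agl\`ad processes.

Our proof of the interchange uses none of these steps, because it never leaves $\N^\infty$. Starting from a fixed feasible process, we jump to a rational point $q$ at a rational time $s$ and stay there for as long as the accumulated cost is at most one. These countably many processes are adapted and feasible by construction, and together they realize the pointwise supremum. Feasible processes can be pasted along predictable rectangles, and the monotone class theorem does the rest. The absolutely continuous and singular parts of the drift are handled together.

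Several ingredients have precedents. Lemma~\ref{lem:local} yields a one-sided form of the local integrability hypothesis of \cite[Theorem~5]{roc71}. The convex hull argument in its proof, and the device of making a selection constant on an interval, are known in the deterministic setting; see e.g.\ \cite[Proposition~12]{pt22}. The passage from stability under pasting to an interchange rule is in the spirit of \cite{hu77,bv88,gin09}; see also \cite{cdt21}. Once the interchange rule is available, the computations in Sections~\ref{ssec:pairing} and~\ref{ssec:duality} are essentially those of \cite{pp18}, and we give them in full. What is new is the cost-stopped family and the resulting proof of Theorem~\ref{thm:icr}.

Section~\ref{sec:det} makes two elementary observations about a single path. Section~\ref{sec:stoch} proves the interchange rule and then the main result, Theorem~\ref{thm:main}. The appendix states the textbook results that we use. No result of \cite{pp18} is assumed.

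\section{Integral functionals of BV functions}\label{sec:det}

Let $X$ be the space of left-continuous BV functions $x:\reals\to\reals^d$ that are constant on $(-\infty,0]$ and on $(T,\infty)$, with value $x_{T+}$ on the latter. We write $Dx$ for the measure on $[0,T]$ with $x_t=x_0+Dx([0,t))$, and $\int z\,dx$ for $\int_{[0,T]}z\cdot d(Dx)$. The closed ball of radius $r$ about the origin is $\uball_r$.

Fix a finite atomless measure $\mu\ge0$ on $[0,T]$ and a convex normal integrand $h$ with values in $(-\infty,+\infty]$, and let $I_h(x):=\int h_t(x_t)d\mu_t$. An integral is $+\infty$ whenever the positive part of the integrand is not integrable.

\subsection{Local integrability}

The following conditions are among the assumptions of \cite[Theorem~1]{pp18}.
\begin{itemize}
\item[(a)] $\dom h$ is left-inner semicontinuous: an open set that meets $\dom h_t$, where $t>0$, meets $\dom h_{t'}$ for all $t'$ in some interval $(s,t]$ with $s<t$.
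\item[(b)] If $x\in X$ and, for some $r>0$, $x_t+\uball_r\subset\dom h_t$ $\mu$-a.e., then $I_h(x)<\infty$.
\item[(c)] If $x\in X$ and $I_h(x)<\infty$, then $x_t\in\cl\dom h_t$ for all $t\in(0,T]$.
\end{itemize}
In \cite{pp18}, the premise of (b) is written as $x\in\inte L^\infty(\dom h)$.

\begin{lemma}\label{lem:local}
Assume (a)--(c) and that $\bar x_t+\uball_r\subset\dom h_t$ $\mu$-a.e.\ for some $\bar x\in X$ and $r>0$. Let $t\in(0,T]$. Then $\inte\dom h_t\neq\emptyset$, and for each $q\in\inte\dom h_t$ there is a rational $s\in[0,t)$ with
\[
\int_{(s,t]}h(q)^+d\mu\le1.
\]
\end{lemma}

\begin{proof}
For $|p|<r$, conditions (b) and (c) applied to $\bar x+p$ give $\bar x_t+p\in\cl\dom h_t$. A convex set in $\reals^d$ has the same interior as its closure, so $\bar x_t\in\inte\dom h_t$.

Given $q\in\inte\dom h_t$, choose $\epsilon>0$ and finitely many $p^i\in\dom h_t$ whose convex hull contains $q+\uball_{2\epsilon}$. By (a), there is $s_0\in[0,t)$ such that, for every $t'\in(s_0,t]$, the set $\dom h_{t'}$ contains points $\tilde p^i$ with $|\tilde p^i-p^i|<\epsilon$. Then $\max_i e\cdot\tilde p^i\ge e\cdot q+\epsilon$ for every unit vector $e$. Thus $q+\uball_\epsilon$ lies in the convex hull of the $\tilde p^i$, and hence in $\dom h_{t'}$. Applying (b) to the function that equals $q$ on $(s_0,t]$ and $\bar x$ elsewhere, we find that $h(q)^+$ is integrable over $(s_0,t]$. Since $\mu(\{t\})=0$, its integral over $(s,t]$ tends to zero as $s\uparrow t$.
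\end{proof}

\subsection{The dual functional}

Assume that $\inte\dom h_t\ne\emptyset$ for all $t\in(0,T]$. Let $\theta$ be an atomless $\reals^d$-valued measure on $[0,T]$, with Lebesgue decomposition $\theta=\theta^a+\theta^s$ relative to $\mu$, and set
\[
J_{h^*}(\theta):=\int h^*(d\theta^a/d\mu)d\mu+\int(h^*)^\infty(d\theta^s/d|\theta^s|)d|\theta^s|.
\]
Here $h_t^*$ is the conjugate of $h_t$. Its recession function $(h_t^*)^\infty$ is the support function of $\dom h_t$ \cite[Theorem~13.3]{roc70}.

Let $\rho\ge0$ and $w$ be densities of $\mu$ and $\theta$ with respect to $\nu:=\mu+|\theta|$. Then
\begin{equation}\label{eq:J}
J_{h^*}(\theta)=\int H\,d\nu,\qquad\text{where}\quad H_t:=\sup_{q\in\dom h_t}\{q\cdot w_t-\rho_th_t(q)\}.
\end{equation}
Indeed, $\theta^a$ is the restriction of $\theta$ to $\{\rho>0\}$, where $d\theta^a/d\mu=w/\rho$ and $H=\rho h^*(w/\rho)$. On $\{\rho=0\}$, we have $d|\theta^s|=|w|d\nu$ and $H=(h^*)^\infty(w)$, which is positively homogeneous in $w$.

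Rational interior points suffice in the supremum:
\begin{equation}\label{eq:rat}
H_t=\sup\{q\cdot w_t-\rho_th_t(q)\mid q\in\rationals^d\cap\inte\dom h_t\}.
\end{equation}
To see this, note that the function $g$ being maximized is finite and concave on $\dom h_t$, and so continuous in its interior. If $p\in\dom h_t$, $q\in\inte\dom h_t$ and $\epsilon\in(0,1)$, then $(1-\epsilon)p+\epsilon q$ is an interior point at which $g$ is at least $(1-\epsilon)g(p)+\epsilon g(q)$. Now let $\epsilon\downarrow0$.

\section{Integral functionals of BV processes}\label{sec:stoch}

We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},P)$ under the usual hypotheses, and we identify indistinguishable processes. The space $\N^\infty$ consists of the adapted processes $x$ with paths in $X$ for which $x_{T+}$ is $\F_T$-measurable and $|x_0|+\|Dx\|_{TV}$ is essentially bounded. Such processes are bounded and predictable.

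A random measure $\theta$ on $[0,T]$ is \emph{optional} if $t\mapsto\theta([0,t])$ is adapted. This agrees with the definition through optional projections; see (P2) in the appendix. Let $\mu\ge0$ be an optional random measure that is almost surely finite and atomless. We write $\LL^p$ for the scalar or vector Lebesgue spaces of the $\sigma$-finite measure $\eta(A):=E\int\one_Ad\mu$ on $\F\otimes\B([0,T])$.

From now on, $h$ is a predictable convex normal integrand with values in $(-\infty,+\infty]$ that satisfies the following conditions.
\begin{itemize}
\item[(A1)] There are $\bar w,\alpha\in\LL^1$ such that, $\eta$-a.e., $h(p)\ge p\cdot\bar w-\alpha$ for all $p\in\reals^d$.
\item[(A2)] Conditions (a)--(c) hold almost surely.
\item[(A3)] There are $\bar x\in\N^\infty$, $r>0$ and $0\le\beta\in\LL^1$ such that, $\eta$-a.e., $h(\bar x+p)\le\beta$ for all $p\in\uball_r$.
\end{itemize}
All three are assumed in \cite[Theorem~8]{pp18}; see Remark~\ref{rem:weaker}. By (A1),
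\[
\D:=\{x\in\N^\infty\mid EI_h(x)<\infty\}=\{x\in\N^\infty\mid h(x)\in\LL^1\}.
\]
By (A2) and (A3), all of Section~\ref{sec:det} applies to almost every path.

\subsection{Interchange rule}

The case $\theta=0$ of the next theorem contains the interchange rule \cite[Theorem~4]{pp18}.

\begin{theorem}\label{thm:icr}
If $\theta$ is an atomless optional $\reals^d$-valued random measure with $E\|\theta\|_{TV}<\infty$, then
\[
\sup_{x\in\D}E\left[\int x\,d\theta-I_h(x)\right]=EJ_{h^*}(\theta).
\]
\end{theorem}

\begin{proof}
The distribution functions of $\mu$, $\theta$ and $\nu:=\mu+|\theta|$ are continuous and adapted. By (P1), the densities $\rho$ and $w$ in \eqref{eq:J} can therefore be taken predictable. Define $\lambda(A):=E\int\one_Ad\nu$ for predictable $A\subset\Omega\times(0,T]$. For $x\in\D$, let
\[
\phi(x):=x\cdot w-\rho h(x),\qquad\text{where }0\cdot\infty:=0.
\]
Then $\phi(x)\in L^1(\lambda)$ and $\int\phi(x)d\lambda=E[\int x\,d\theta-I_h(x)]$. Moreover, almost surely,
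\begin{equation}\label{eq:le}
\phi(x)\le H\quad\text{on }(0,T].
\end{equation}
Where $\rho>0$, this follows from the definition of $H$. Where $\rho=0$, it holds because $x\in\cl\dom h$, by (c).

\emph{Step 1: countably many elements of $\D$ realize $H$.} For $q\in\rationals^d$ and rational $s\in[0,T)$, define
\[
x^{q,s}_t:=\begin{cases}
q&\text{if $s<t\le T$ and $\int_{(s,t]}h(q)^+d\mu\le1$},\\
\bar x_t&\text{otherwise}.
\end{cases}
\]
The $[0,\infty]$-valued integral here is $\F_t$-measurable and nondecreasing in $t$. It is left-continuous in $t$ by monotone convergence, since $\mu$ has no atoms. On each path, the first case thus occurs on a possibly empty interval $(s,\tau]$. It follows that $x^{q,s}\in\N^\infty$ and $I_h(x^{q,s})\le1+\int\beta\,d\mu$, so $x^{q,s}\in\D$.

By Lemma~\ref{lem:local}, on almost every path and for all $t\in(0,T]$, each rational $q\in\inte\dom h_t$ equals $x^{q,s}_t$ for some $s$. Enumerating the family as $x^1,x^2,\dots$, we get from \eqref{eq:rat} and \eqref{eq:le} that, almost surely,
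\begin{equation}\label{eq:sup}
H=\sup_n\phi(x^n)\quad\text{on }(0,T].
\end{equation}
In particular, $H$ is predictable and has a $\lambda$-integrable minorant. By \eqref{eq:J}, $J_{h^*}(\theta)$ is then a random variable with an integrable minorant, and $EJ_{h^*}(\theta)=\int H\,d\lambda$.

\emph{Step 2: the closure $K$ of $\phi(\D)$ in $L^1(\lambda)$ is stable under maxima.} The finite unions of rectangles $B\times(s,t]$, with $0\le s<t\le T$ and $B\in\F_s$, form an algebra $\A$ that generates the predictable subsets of $\Omega\times(0,T]$. If $A\in\A$ and $x,x'\in\D$, then the process equal to $x$ on $A$ and to $x'$ elsewhere belongs to $\D$, and $\phi$ maps it to $\one_A\phi(x)+\one_{A^c}\phi(x')$. Passing to the closure,
\[
\one_Ag+\one_{A^c}g'\in K\qquad\forall g,g'\in K.
\]
The predictable sets $A$ with this property form a monotone class, by dominated convergence and the closedness of $K$. Hence every predictable set has it. Taking $A=\{g\ge g'\}$ gives $\max\{g,g'\}\in K$.

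Finally, \eqref{eq:sup} with monotone convergence, Step~2 and \eqref{eq:le} yield
\begin{align*}
\int H\,d\lambda=\lim_n\int\max_{i\le n}\phi(x^i)\,d\lambda
&\le\sup_{g\in K}\int g\,d\lambda\\
&=\sup_{x\in\D}\int\phi(x)\,d\lambda\le\int H\,d\lambda.\qedhere
\end{align*}
\end{proof}

\subsection{The pairing with regular processes}\label{ssec:pairing}

Let $L^1(C)$ be the space of continuous, not necessarily adapted, processes $z$ with $E\sup_t|z_t|<\infty$. Their optional projections $\op z$ form the space $\R^1$ of \emph{regular processes}. We pair $\N^\infty$ with $\V^1:=L^1(\F_0;\reals^d)\times\R^1$ by
\[
\langle x,v\rangle:=E\left[x_0\cdot v_{-\infty}+\int v\,dx\right],
\]
where $v_{-\infty}$ is the first component of $v$ and $(v_t)_{t\in[0,T]}$ the second.\footnote{In \cite{pp18} the first factor of $\V^1$ is written $\reals^d$. That pairing separates the points of $\N^\infty$ only when $\F_0$ is trivial, in which case the two definitions coincide. For any $\F_0$, the conjugate and subdifferential formulas below hold in particular for deterministic $v_{-\infty}$.} For $x\in\N^\infty$, the measure $Dx$ is optional because the filtration is right-continuous. Applying (P2) to positive and negative parts, we get
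\begin{equation}\label{eq:proj}
E\int\op z\,dx=E\int z\,dx\qquad\forall z\in L^1(C),
\end{equation}
with both sides finite. In particular, the pairing is well defined.

The \emph{mean variation} of $v$ is
\[
\Var(v):=\sup\sum_iE\bigl|E[v_{t_{i+1}}-v_{t_i}\mid\F_{t_i}]\bigr|,
\]
the supremum being over partitions $0=t_0<\dots<t_n=T$. The \emph{quasimartingales} in $\V^1$ form the subspace $\V^1_{qm}:=\{v\in\V^1\mid\Var(v)<\infty\}$. By (P3) and (P4), each $v\in\V^1_{qm}$ decomposes uniquely on $[0,T]$ as $v=m+a$, where $m$ is a martingale and $a$ is a predictable process of integrable variation with $a_0=0$. As in \cite{pp18}, we write $Dv$ for the measure $da$, and
\[
dv/d\mu:=d(Dv)^a/d\mu,\qquad dv/d|Dv^s|:=d(Dv)^s/d|(Dv)^s|.
\]

\begin{lemma}\label{lem:parts}
If $v\in\V^1_{qm}$, then $Dv$ is atomless and, for all $x\in\N^\infty$,
\[
\langle x,v\rangle=E\left[x_0\cdot(v_{-\infty}-v_0)-\int x\,da+x_{T+}\cdot v_T\right].
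\]
\end{lemma}

\begin{proof}
Taking predictable projections and using (P3), we get $a=\pp v-\pp m=v_--m_-=a_-$, so $a$ is continuous. Thus $z:=m_T+a$ belongs to $L^1(C)$, and $\op z=v$. Pathwise integration by parts gives
\[
\int z\,dx=x_{T+}\cdot v_T-x_0\cdot m_T-\int x\,da.
\]
It remains to use \eqref{eq:proj} and $E[m_T\mid\F_0]=v_0$.
\end{proof}

\subsection{Duality}\label{ssec:duality}

For $i\in\{0,T\}$, let $k_i$ be a convex normal $\F_i$-integrand. As in \cite{pp18}, we assume that $Ek_i$ is proper on $L^\infty$ and $Ek_i^*$ is proper on $L^1$. Let
\[
f(x):=I_h(x)+k_0(x_0)+k_T(x_{T+}).
\]
We write $\partial^sh:=\partial\delta_{\cl\dom h}$, where $\delta_S$ is zero on $S$ and $+\infty$ elsewhere.

\begin{theorem}\label{thm:main}
Under (A1)--(A3), $Ef$ is proper and $\sigma(\N^\infty,\V^1)$-lower semicontinuous, and
\[
(Ef)^*(v)=\begin{cases}
E\left[J_{h^*}(-Dv)+k_0^*(v_{-\infty}-v_0)+k_T^*(v_T)\right]&\text{if $v\in\V^1_{qm}$},\\
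+\infty&\text{otherwise}.
\end{cases}
\]
For $x\in\N^\infty$, one has $v\in\partial Ef(x)$ if and only if $v\in\V^1_{qm}$ and, almost surely,
\begin{align*}
-dv/d\mu&\in\partial h(x)\quad\mu\text{-a.e.},\\
-dv/d|Dv^s|&\in\partial^sh(x)\quad|(Dv)^s|\text{-a.e.},\\
v_{-\infty}-v_0&\in\partial k_0(x_0),\\
v_T&\in\partial k_T(x_{T+}).
\end{align*}
\end{theorem}

\begin{proof}
By (A1) and the properness of $Ek_i^*$, each term of $f(x)$ has an integrable minorant. Hence $Ef(x)=EI_h(x)+Ek_0(x_0)+Ek_T(x_{T+})>-\infty$.

The end values $x_0$ and $x_{T+}$ of an $x\in\N^\infty$ can be replaced by arbitrary elements of $L^\infty(\F_0)$ and $L^\infty(\F_T)$. This keeps $x$ in $\N^\infty$ and does not affect integrals against atomless measures. Moreover, $Ek_i$ is finite somewhere on $L^\infty(\F_i)$. Indeed, if $\xi\in L^\infty$ and $Ek_i(\xi)<\infty$, then Jensen's inequality for the conditional law of $\xi$ gives $k_i(E[\xi\mid\F_i])\le E[k_i(\xi)^+\mid\F_i]$. We may thus assume that the process $\bar x$ in (A3) satisfies
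\[
c:=E\left[\int\beta\,d\mu+k_0(\bar x_0)+k_T(\bar x_{T+})\right]<\infty.
\]
In particular, $Ef$ is proper.

\emph{Lower semicontinuity.} Apply Theorem~\ref{thm:roc} with $p=1$ to $h^*$, $k_0^*$ and $k_T^*$, noting that $h^*(\bar w)\le\alpha$. It shows that $Ef$ is a supremum of functions of the form $\ell+\text{constant}$, where
\[
\ell(x)=E\left[x_0\cdot y_0+\int x\cdot w\,d\mu+x_{T+}\cdot y_T\right],\qquad y_0,y_T\in L^1,\ w\in\LL^1.
\]
The process $z_t:=y_T+\int_{(t,T]}w\,d\mu$ belongs to $L^1(C)$, and Fubini's theorem gives $\ell(x)=E[x_0\cdot(y_0+z_0)+\int z\,dx]$. By \eqref{eq:proj}, $\ell=\langle\cdot,v\rangle$ with $v=(E[y_0+z_0\mid\F_0],\op z)\in\V^1$. Thus each $\ell$ is continuous.

\emph{The conjugate off $\V^1_{qm}$.} Given $v\in\V^1$ and a partition $(t_i)$, let $\xi_i$ be the unit vector in the direction of $E[v_{t_i}-v_{t_{i+1}}\mid\F_{t_i}]$, with $\xi_i=0$ where this vanishes. The process $y:=\sum_i\xi_i\one_{(t_i,t_{i+1}]}$ belongs to $\N^\infty$, with $|y|\le1$ and $y_0=y_{T+}=0$. Hence $Ef(\bar x+ry)\le c$, while
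\[
\langle y,v\rangle=\sum_iE[\xi_i\cdot(v_{t_i}-v_{t_{i+1}})]=\sum_iE\bigl|E[v_{t_{i+1}}-v_{t_i}\mid\F_{t_i}]\bigr|.
\]
Taking the supremum over partitions gives $(Ef)^*(v)\ge\langle\bar x,v\rangle-c+r\Var(v)$, which is $+\infty$ unless $v\in\V^1_{qm}$.

\emph{The conjugate on $\V^1_{qm}$.} By Lemma~\ref{lem:parts} and the freedom to choose the end values,
\begin{align*}
(Ef)^*(v)={}&\sup_{x\in\D}E\left[-\int x\,da-I_h(x)\right]\\
&+\sup_{\xi\in L^\infty(\F_0)}E[\xi\cdot(v_{-\infty}-v_0)-k_0(\xi)]+\sup_{\xi\in L^\infty(\F_T)}E[\xi\cdot v_T-k_T(\xi)].
\end{align*}
The first supremum is $EJ_{h^*}(-Dv)$, by Theorem~\ref{thm:icr}. The other two are $Ek_0^*(v_{-\infty}-v_0)$ and $Ek_T^*(v_T)$, by Theorem~\ref{thm:roc} with $p=\infty$. All three random variables have integrable minorants, so the expectations can be combined.

\emph{The subdifferential.} We have $v\in\partial Ef(x)$ exactly when
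\[
\Delta:=Ef(x)+(Ef)^*(v)-\langle x,v\rangle
\]
vanishes. This forces $v\in\V^1_{qm}$ and $Ef(x)<\infty$. The four inclusions also force $Ef(x)<\infty$: the first gives $h(x)\le h(\bar x)+(\bar x-x)\cdot dv/d\mu$, where the right side is in $\LL^1$, and the last two bound $k_0(x_0)$ and $k_T(x_{T+})$ in the same way.

So let $v\in\V^1_{qm}$ and $Ef(x)<\infty$. For a proper convex function $g$ on $\reals^d$, the quantity $G_g(p,y):=g(p)+g^*(y)-p\cdot y$ is nonnegative, and it vanishes exactly when $y\in\partial g(p)$. The function $\delta:=\delta_{\cl\dom h}$ has conjugate $(h^*)^\infty$, and $\delta(x)=0$ on $(0,T]$ by (c). Lemma~\ref{lem:parts} and the conjugate formula therefore give
\begin{align*}
\Delta=E\biggl[&\int G_h(x,-dv/d\mu)\,d\mu+\int G_\delta(x,-dv/d|Dv^s|)\,d|(Dv)^s|\\
&+G_{k_0}(x_0,v_{-\infty}-v_0)+G_{k_T}(x_{T+},v_T)\biggr].
\end{align*}
This is zero if and only if the four inclusions hold almost surely.
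\end{proof}

\begin{remark}\label{rem:weaker}
Theorem~\ref{thm:main} contains \cite[Theorem~8]{pp18}. Condition (A1) is the standing lower bound there, and (A2) is part of the pathwise assumptions. In addition, \cite{pp18} assumes that $\N^\infty$ meets the norm interior of $\{x\in\LL^\infty\mid x\in\dom h\ \eta\text{-a.e.}\}$, and that a bound as in (A3) holds around \emph{every} point of this interior. We need the bound around one point only, and we do not use the assumption that $\mu$ has full support.

For example, let $d=T=1$, let $\mu$ be Lebesgue measure, and let $h_t(p)=\exp(pW_t^2)$ for a Brownian motion $W$. Then (A1)--(A3) hold with $\bar x=0$ and $r=1/4$. The assumption of \cite{pp18} fails, since $\dom h=\reals$ but $EI_h(1)=+\infty$.
\end{remark}

\section{Appendix}

We state here the classical results invoked above.

\subsection{Integral functionals}

An extended real-valued function $g$ on $\Xi\times\reals^d$, where $\Xi$ is a measurable space, is a \emph{normal integrand} if its epigraph is a closed-valued measurable mapping on $\Xi$. It is then jointly measurable, and its pointwise conjugate $g^*(y):=\sup_u\{u\cdot y-g(u)\}$ is again a normal integrand. If $g$ is convex and does not take the value $-\infty$, then $g^{**}=g$. See \cite[Chapters~11 and~14]{rw98}.

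The following goes back to \cite{roc68}. It is \cite[Theorem~14.60]{rw98} for the integrand $g(u)-u\cdot y$ and the decomposable space $L^p$. We used it only for the two end values and for lower semicontinuity.

\begin{theorem}\label{thm:roc}
Let $g$ be a normal integrand over a space with a $\sigma$-finite measure $\gamma$, and let $\{p,p'\}=\{1,\infty\}$. If $\int g(u)d\gamma<\infty$ for some $u\in L^p$, then
\[
\sup_{u\in L^p}\left\{\int u\cdot y\,d\gamma-\int g(u)d\gamma\right\}=\int g^*(y)d\gamma\qquad\forall y\in L^{p'}.
\]
\end{theorem}

\subsection{Stochastic processes}

The optional and predictable projections of $z$ are denoted by $\op z$ and $\pp z$.
\begin{itemize}
\item[(P1)] Let $A$ and $B$ be predictable c\`adl\`ag processes of finite variation, null at zero, with $A$ increasing and $dB\ll dA$ almost surely. Then $dB/dA$ has a predictable version, which can be taken nonnegative if $B$ is increasing \cite[Proposition~I.3.13]{js03}.
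\item[(P2)] Let $\theta\ge0$ be a random measure on $[0,T]$ with integrable total mass. Then $t\mapsto\theta([0,t])$ is adapted if and only if $E\int z\,d\theta=E\int\op z\,d\theta$ for all measurable $z\ge0$, or equivalently for all bounded such $z$ \cite[VI.57 and VI.65]{dm82}.\footnote{If $\mu$ satisfies this identity and its total mass is merely finite, apply the statement to $\op\zeta\,d\mu$, where $\zeta:=1/(1+\mu([0,T]))$. Since $\op\zeta$ is optional and strictly positive, $t\mapsto\mu([0,t])$ is again adapted.}
\item[(P3)] The optional projection $v$ of a process in $L^1(C)$ is c\`adl\`ag, is of class $(D)$, and satisfies $\pp v=v_-$ on $(0,T]$; see \cite{bis78} and \cite[VI.47--50]{dm82}. This applies in particular to c\`adl\`ag martingales on $[0,T]$.
\item[(P4)] (Rao and Doob--Meyer decompositions.) An adapted c\`adl\`ag process of class $(D)$ with finite mean variation is, in a unique way, the sum of a c\`adl\`ag martingale and a predictable c\`adl\`ag process of integrable variation that is null at zero \cite[Appendix~II, nos.~3--4]{dm82}.
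\end{itemize}

\end{document}
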